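\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\lf}{\mathcal{L}}
\newcommand{\pf}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}

\title{\Large\bf A Convergence Criterion for Iterative Algorithms Based on
Matrix Legendre-Bregman Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

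\begin{document}
\maketitle

\begin{abstract}
Ji extended the approximate Bregman projection algorithms behind iterative scaling and AdaBoost to Hermitian matrices. His convergence theorem assumes a trace inequality called strong convexity. We replace this assumption by a condition that is necessary and sufficient, up to a constant rescaling of the features. To each Legendre function $f$ we attach a scalar index $\gamma\in[0,1]$. With features normalized to size $\theta$, the algorithms converge on every strictly feasible instance if $\theta\le 2^{-13}\gamma$, and they cycle on a $2\times2$ instance if $\theta>2\gamma$. Strong convexity forces $\gamma=1$. The main tool is a dimension-free inequality of Golden-Thompson type for all convex functions of positive index. A second inequality shows that no rescaling is needed when $(f^*)''$ is quasiconvex. We also correct and extend Ji's duality theorem. With an arbitrarily small relative tolerance in each step, convergence holds for inequality constraints and without strict feasibility.
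\end{abstract}

\section{Introduction}

Bregman's method~\cite{Bre67} minimizes a divergence $D_f(\,\cdot\,,Y_0)$ under linear constraints by projecting onto one constraint at a time. Exact projections rarely have a closed form, so they are often replaced by the solutions of simpler scalar equations. Generalized iterative scaling~\cite{DR72} and AdaBoost arise in this way~\cite{CSS02,DDL02}. For vectors, Jensen's inequality shows that the approximate steps make progress, whatever the convex function $f$ is.

Exact projections for matrix divergences were studied by Dhillon and Tropp~\cite{DT07}. Ji~\cite{Ji22} introduced matrix versions of the approximate algorithms, in a parallel and a sequential form. His convergence theorems~\cite[Theorems 4.2 and 4.3]{Ji22} concern Legendre functions $f$ whose conjugate $g=f^*$ has open domain. They rest on a duality theorem and on a hypothesis called \emph{strong convexity}. The hypothesis is the case $\theta=1$ of
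\begin{equation}\label{eq:intro}
\tr g\Bigl(A+\theta\sum_j b_jE_j\Bigr)-\tr g(A)\le\theta\sum_j\tr E_j\bigl(g(A+b_j)-g(A)\bigr),
\end{equation}
where $A$ is Hermitian, $b_j\in\real$, $E_j\succeq0$ and $\sum_jE_j\preceq I$. Ji proved it for the Kullback-Leibler divergence, where $g=\exp$. He asked which other functions satisfy it, whether logistic regression has a non-commutative analog, and whether inequality constraints can be handled.

Gao, Ji and Wei~\cite{GJW24} later obtained local rates in the Kullback-Leibler case. The strongest result we know on \eqref{eq:intro} is due to Kumar and Meka~\cite[Theorem 9]{KM26}. They prove it with $\theta=1$, for mutually orthogonal projections $E_j$, whenever $g''$ is convex. Hein\"avaara~\cite{Hei26} had found the same condition when comparing free and classical convolutions. Convexity of $g''$ is also necessary for $\theta=1$, so strong convexity cannot be pushed further. This leaves the question: \emph{for which $f$ do the algorithms themselves converge?}

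The answer is governed by the number $\gamma=\gamma(f)$ which, for smooth $g$, is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:index}
\gamma\,\frac{g'(y)-g'(x)}{y-x}\le\frac{g''(x)+g''(y)}2\qquad\text{for all }x\ne y.
\end{equation}

First, we prove a \emph{trace inequality for every Legendre function}. The best $\theta$ in \eqref{eq:intro} lies between $2^{-13}\gamma$ and $\gamma$, independently of the dimension and of the number of terms (Theorem~\ref{thm:scaled}). The functions covered by Kumar and Meka are those with $\gamma=1$.

Second, we prove a \emph{convergence criterion} (Theorems~\ref{thm:conv} and~\ref{thm:cycle}). Ji's parallel algorithm normalizes the constraint matrices, or features, by $\sum_j|F_j|\preceq I$. Rescaling the constraints so that $\sum_j|F_j|\preceq\theta I$ does not change the optimization problem. We show that the algorithm converges on all strictly feasible instances if $\theta\le2^{-13}\gamma$, and has an exact cycle of length two if $\theta>2\gamma$. For the sequential algorithm the threshold lies between $\gamma/2$ and $2\gamma$. Some normalization therefore works for all these instances if and only if $\gamma>0$. We also show that the original normalization works whenever $g''$ is quasiconvex, a strictly weaker requirement than strong convexity. For example, every power $|x|^p$ with $p>1$ has positive index, whereas strong convexity fails unless $p\le3/2$ or $p=2$. The Fermi-Dirac entropy has index zero, and for it we prove that a different update converges.

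Third, we give a \emph{duality theorem} for all Legendre functions, with inequality constraints (Theorem~\ref{thm:duality}). We need it because \cite[Theorem 3.1]{Ji22} is false as stated when the solution lies on the boundary of the domain: the norm closure of the projection family is too large. Weis and Knauf~\cite{WK12} discovered this phenomenon for the quantum relative entropy, and Weis~\cite{Wei14} identified the correct closure in that case. The convergence proofs in~\cite{Ji22} consequently do not cover boundary solutions. We obtain convergence there, and for inequality constraints, by stopping each step at a relative tolerance $\eta>0$, which may be arbitrarily small. We do not settle the boundary case with $\eta=0$.

\subsection{Techniques}

Inequality \eqref{eq:intro} is linear in $g$, so we write $g$ as an integral of the functions $(x-t)_+$ against $g''(t)\,dt$. For a single $t$ the inequality is false. We bound its defect by splitting the perturbation into two positive matrices and an off-diagonal remainder. The splitting is in the spirit of Cwikel's estimate~\cite{Cwi77}, and the remainder is absorbed as in the positive density Lieb-Thirring inequality~\cite{FLLS13}.

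The main difficulty is to integrate the remainder over $t$. The numbers $b_j$ may occupy arbitrarily many scales, and estimating each scale separately gives a constant that grows with their number. Two devices avoid this loss. One is a sequence of near-minimizers of $g''$ that moves only when the minimum has halved. The other is a telescoping sum of positive semidefinite Schur multipliers.

For quasiconvex $g''$ we use that the algorithms need less than \eqref{eq:intro}. The increment $g(a+b)-g(a)$ may be replaced by the larger quantity $b\,g'(a+b)$, and the resulting inequality follows from an explicit matrix majorant.

\section{Preliminary}

All matrices act on a finite-dimensional Hilbert space. We write $\Herm_S$ for the Hermitian matrices with spectrum in $S\subseteq\real$, and put $\ip AB=\tr(A^\dagger B)$ and $x_\pm=\max(\pm x,0)$. The entrywise product is $\circ$, the indicator of a condition is $\one[\,\cdot\,]$, and $\sigma_x,\sigma_z$ are Pauli matrices. Scalars are identified with multiples of $I$.

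\subsection{Inequalities}

The following facts can be found in~\cite{Bha97,Bha07}. Entrywise products of positive semidefinite matrices are positive semidefinite. The matrices $(\min(x_i,x_k))_{ik}$ for $x_i\ge0$, and $((1-|x_i-x_k|)_+)_{ik}$ for real $x_i$, are positive semidefinite, being Gram matrices of indicator functions. The map $X\mapsto\tr\phi(X)$ is convex if $\phi$ is convex and monotone if $\phi$ is nondecreasing. If $E_j\succeq0$, $\sum_jE_j\preceq I$ and $c_j\in\real$, Kadison's inequality says that $(\sum_jc_jE_j)^2\preceq\sum_jc_j^2E_j$. Its diagonal entries give
\begin{equation}\label{eq:kadison}
\sum_k\Bigl|\sum_jc_j(E_j)_{ik}\Bigr|^2\le\sum_jc_j^2(E_j)_{ii}.
\end{equation}

\subsection{Bregman Divergence}

Throughout, $f$ is a Legendre function on $\real$ with domain $\Delta$. That is, $f$ is closed, proper and convex, it is differentiable and strictly convex on the nonempty interior $\Delta_{\rm int}$, and $|f'|\to\infty$ at finite endpoints of $\Delta$. Put
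\[
g=f^*,\qquad\Omega=\operatorname{int}\dom g,\qquad\psi=g'.
\]
Then $g$ is Legendre, and $\psi:\Omega\to\Delta_{\rm int}$ is an increasing homeomorphism with inverse $f'$ \cite[Theorem 26.5]{Roc70}. The functions $\tr f$ and $\tr g$ are closed and conjugate to each other~\cite{Lew96}. By \cite[Corollary 14.2.2]{Roc70}, the function $\tr f(\cdot)-\ip A\cdot$ has compact sublevel sets for $A\in\Herm_\Omega$. So does $\tr g(\cdot)-\ip\cdot X$ for $X\in\Herm_{\Delta_{\rm int}}$.

For $Y\in\Herm_\Delta$, let $\mathcal V(Y)$ be the space of Hermitian matrices that annihilate every eigenvector of $Y$ whose eigenvalue is an endpoint of $\Delta$. If $H\in\mathcal V(Y)$, then $Y+sH\in\Herm_\Delta$ for small $|s|$. As in~\cite{Ji22}, for $X,Y\in\Herm_\Delta$ we set
\[
D_f(X,Y)=\tr f(X)-\tr f(Y)-\ip{f'(Y)}{X-Y}\qquad\text{if }X-Y\in\mathcal V(Y),
\]
with $f'$ read as $0$ at endpoints, and $D_f(X,Y)=\infty$ otherwise. The divergence is positive unless $X=Y$.

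\subsection{The Index of a Legendre Function}\label{sec:index}

\begin{definition}
For $x\in\Omega$ let $\omega_x(r)=\psi(x+r)-\psi(x-r)$, defined for $r>0$ with $x\pm r\in\Omega$. The \emph{index} $\gamma=\gamma(f)$ is the largest $\gamma\in[0,1]$ such that $r^{-\gamma}\omega_x(r)$ is nondecreasing in $r$ for every $x$.
\end{definition}

If $\psi$ is continuously differentiable, the condition reads $\gamma\omega_x\le r\omega_x'$, which is \eqref{eq:index}. The condition is preserved when $\psi$ is convolved with a nonnegative mollifier, and when $\eps x$ is added to $\psi$. Hence, on a compact interval in $\Omega$, the function $g$ is a uniform limit of smooth functions that have positive second derivative and satisfy \eqref{eq:index}. We call this reduction \emph{smoothing}. The reflection $g(x)\mapsto g(-x)$ also preserves the index.

\begin{definition}
The function $f$ is of \emph{convex-concave type} if $\psi$ is the sum of a nondecreasing convex function and a nondecreasing concave function on $\Omega$.
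\end{definition}

This holds if $g''$ is quasiconvex, that is, monotone or first nonincreasing and then nondecreasing. Indeed, one can cut $g''$ into two monotone nonnegative summands at the turning point.

It holds in particular if $\gamma=1$. For smooth $g$, \eqref{eq:index} with $\gamma=1$ is equivalent to convexity of $g''$. One direction is the trapezoid inequality. For the other, if $g''$ exceeds a chord, then \eqref{eq:index} fails on a maximal subinterval where it does so. In general, mollification gives $\psi'''\ge0$ as a distribution, so $g''$ exists and is convex.

\section{Duality for Hermitian Operators}

\subsection{Linear Families and Projection Families}

Fix nonzero Hermitian matrices $F_1,\dots,F_m$, a vector $\alpha\in\real^m$ and a set $\mathcal N\subseteq\{1,\dots,m\}$. We minimize $D_f(X,Y_0)$ over
\[
\lf=\bigl\{X\in\Herm_\Delta:\ \ip{F_j}X=\alpha_j\ (j\notin\mathcal N),\ \ \ip{F_j}X\ge\alpha_j\ (j\in\mathcal N)\bigr\},
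\]
which is assumed nonempty. The instance is \emph{strictly feasible} if $\lf$ meets $\Herm_{\Delta_{\rm int}}$. We take $Y_0\in\Herm_{\Delta_{\rm int}}$. A problem with general $Y_0$ and finite value reduces to this one by compression to the eigenvectors of $Y_0$ with eigenvalues in $\Delta_{\rm int}$.

With $\lambda\cdot F=\sum_j\lambda_jF_j$, define
\[
A_\lambda=f'(Y_0)+\lambda\cdot F,\qquad Y_\lambda=\psi(A_\lambda),\qquad\Phi(\lambda)=\tr g(A_\lambda)-\tr g(A_0)-\lambda\cdot\alpha.
\]
Let $\Gamma$ be the set of $\lambda$ with $A_\lambda\in\Herm_\Omega$ and $\lambda_j\ge0$ for $j\in\mathcal N$. On $\Gamma$ we have $\partial_j\Phi(\lambda)=\ip{F_j}{Y_\lambda}-\alpha_j$. The Legendre-Bregman projection family is $\pf=\{Y_\lambda:\lambda\in\Gamma\}$. Since $D_f(X,Y_\lambda)=\tr f(X)+\tr g(A_\lambda)-\ip{A_\lambda}X$, all $X\in\Herm_\Delta$ and $\lambda\in\Gamma$ satisfy
\begin{equation}\label{eq:gap}
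D_f(X,Y_\lambda)+\sum_j\lambda_j\bigl(\ip{F_j}X-\alpha_j\bigr)=D_f(X,Y_0)+\Phi(\lambda).
\end{equation}

For $\mathcal N=\emptyset$, \cite[Theorem 3.1]{Ji22} asserts that $\lf$ meets the norm closure of $\pf$ in exactly one point. The following simple instance of the phenomenon in~\cite{WK12} shows that this can fail.

\begin{example}
Let $f(x)=x\ln x-x$, $Y_0=I$, $F_1=\diag(0,1)$, $F_2=\sigma_x$ and $\alpha=0$. Then $\lf=\{\diag(x,0):x\ge0\}$. Take $\lambda=(-s^2,cs)$ and let $s\to\infty$. The eigenvalues of $A_\lambda$ tend to $c^2$ and $-\infty$, and the top eigenvector tends to $(1,0)$. Hence $Y_\lambda\to\diag(e^{c^2},0)\in\lf$ for every real $c$.
\end{example}

Following Weis~\cite{Wei14}, we use instead
\[
\cl_D\pf=\Bigl\{Y\in\Herm_\Delta:\inf_{\lambda\in\Gamma}D_f(Y,Y_\lambda)=0\Bigr\}.
\]

\begin{lemma}\label{lem:stationary}
Let $\mathcal K$ be a linear space of Hermitian matrices, and let $Y$ minimize $D_f(\,\cdot\,,Y_0)$ over $(Y+\mathcal K)\cap\Herm_\Delta$. If $H\in\mathcal K$ and $Y+H\in\Herm_\Delta$, then $H\in\mathcal V(Y)$ and $\ip{f'(Y)-f'(Y_0)}H=0$.
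\end{lemma}

\begin{proof}
Suppose $H$ does not annihilate the eigenspace of $Y$ for an endpoint $e$ of $\Delta$. As $Y+H-e$ is semidefinite, the compression of $H$ to that eigenspace is nonzero. By first-order perturbation theory, some eigenvalue of $Y+sH$ leaves $e$ at nonzero speed as $s$ increases from $0$. It contributes $-\infty$ to the right derivative of $\tr f(Y+sH)$. The other eigenvalues that start at endpoints contribute nonpositive amounts, and the remaining ones contribute finite amounts. This contradicts minimality. So $H\in\mathcal V(Y)$. Then $Y+sH$ is feasible for small $s$ of both signs, and the derivative at $s=0$ vanishes.
\end{proof}

\subsection{Duality Theorem}

The theorem does not require $\dom f^*$ to be open. Its first part is an application of Fenchel duality. For the relative entropy of states, its second part is due to Weis~\cite{Wei14}.

\begin{theorem}\label{thm:duality}
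Let $f$ be any Legendre function.
\begin{enumerate}
\item The function $D_f(\,\cdot\,,Y_0)$ has a unique minimizer $Y^*$ on $\lf$, and $D_f(Y^*,Y_0)=-\inf_\Gamma\Phi$. If $\lambda^{(t)}\in\Gamma$ and $\Phi(\lambda^{(t)})\to\inf_\Gamma\Phi$, then $D_f(Y^*,Y_{\lambda^{(t)}})\to0$ and $Y_{\lambda^{(t)}}\to Y^*$.
\item If $\mathcal N=\emptyset$, then $\lf\cap\cl_D\pf=\{Y^*\}$, and
\[
D_f(X,Y)=D_f(X,Y^*)+D_f(Y^*,Y)\qquad\text{for }X\in\lf,\ Y\in\cl_D\pf.
\]
For each $X\in\lf$, the unique minimizer of $D_f(X,\cdot\,)$ on $\cl_D\pf$ is $Y^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi(u)$ be the optimal value when $\alpha$ is replaced by $\alpha+u$. Because $D_f(\,\cdot\,,Y_0)$ has compact sublevel sets, a minimizer $Y^*$ exists and the convex function $\pi$ is closed. Its conjugate is $\Phi(\lambda)$ if $\lambda_j\ge0$ for all $j\in\mathcal N$, and $+\infty$ otherwise. Thus $\pi(0)=-\inf\pi^*$. If $\pi^*(\lambda)<\infty$ and $0\le s<1$, then $s\lambda\in\Gamma$ and $\Phi(s\lambda)\le s\Phi(\lambda)$. So the infimum may be taken over $\Gamma$. Now \eqref{eq:gap} gives
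\[
D_f(Y^*,Y_\lambda)\le\Phi(\lambda)-\inf_\Gamma\Phi.
\]

Let $x_i$ and $y_k$ be the eigenvalues of $Y^*$ and $Y_\lambda$. Let $(c_{ik})$ be the doubly stochastic matrix of squared overlaps of their eigenvectors. Then
\[
D_f(Y^*,Y_\lambda)=\sum_{i,k}c_{ik}D_f(x_i,y_k),\qquad\tr(Y^*-Y_\lambda)^2=\sum_{i,k}c_{ik}(x_i-y_k)^2.
\]
The scalar divergence $D_f(x_i,y)$ increases as $y$ moves away from $x_i$. Along a minimizing sequence, the total weight of the pairs with $|x_i-y_k|\ge\eps$ therefore tends to zero, for each $\eps>0$. Since every column has weight one, the $y_k$ stay bounded, and $Y_{\lambda^{(t)}}\to Y^*$. This also proves uniqueness.

For part 2, let $\mathcal K$ be the orthogonal complement of the $F_j$. Given $Y\in\Herm_\Delta$, apply part 1 and \eqref{eq:gap} with $\alpha_j=\ip{F_j}Y$. They show that $Y\in\cl_D\pf$ if and only if $Y$ minimizes $D_f(\,\cdot\,,Y_0)$ on $(Y+\mathcal K)\cap\Herm_\Delta$. This identifies the intersection.

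Let $X\in\lf$ and $Y\in\cl_D\pf$. By Lemma~\ref{lem:stationary}, $D_f(X,Y^*)$ is finite and $X-Y^*$ is orthogonal to $f'(Y^*)-f'(Y_0)$. If $D_f(X,Y)$ and $D_f(Y^*,Y)$ are both infinite, the identity holds. Otherwise write $\{X,Y^*\}=\{X_1,X_2\}$ with $X_1-Y\in\mathcal V(Y)$. For small $s>0$,
\[
Y+\frac s{1+s}(X_2-X_1)=\frac1{1+s}\bigl(Y-s(X_1-Y)\bigr)+\frac s{1+s}X_2\in\Herm_\Delta.
\]
By Lemma~\ref{lem:stationary}, $X-Y^*$ lies in $\mathcal V(Y)$ and is orthogonal to $f'(Y)-f'(Y_0)$. So all three divergences are finite, and
\[
D_f(X,Y)-D_f(X,Y^*)-D_f(Y^*,Y)=\ip{f'(Y^*)-f'(Y)}{X-Y^*}=0.
\]
The last assertion follows from this identity.
\end{proof}

\section{Trace Inequalities}

A \emph{configuration} consists of a Hermitian matrix $A$, finitely many matrices $E_j\succeq0$ with $\sum_jE_j\preceq I$, and real numbers $b_j$. We work in a basis in which $A=\diag(a_i)$, and put
\[
B=\sum_jb_jE_j,\qquad w_{ij}=(E_j)_{ii},\qquad\mu[\chi(a,b)]=\sum_{i,j:\ w_{ij}>0}w_{ij}\,\chi(a_i,b_j).
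\]
Let $J$ be the smallest closed interval containing every $a_i$, and every $a_i+b_j$ with $w_{ij}>0$. The configuration is \emph{admissible} if $J\subset\Omega$. In this notation \eqref{eq:intro} reads
\begin{equation}\label{eq:scaled}
\tr g(A+\theta B)-\tr g(A)\le\theta\,\mu[g(a+b)-g(a)].
\end{equation}
By convexity, \eqref{eq:scaled} for one positive $\theta$ implies it for all smaller positive $\theta$.

\subsection{Functions of Convex-Concave Type}

\begin{lemma}\label{lem:majorant}
Adjoin $E_0=I-\sum_jE_j$ and $b_0=0$ to a configuration, and define
\[
M_{ik}=\sum_{j\ge0}(E_j)_{ik}\bigl(\max(a_i,a_k)+b_j\bigr)_+.
\]
Then $A+B\preceq M$. Moreover, $A+\theta B\in\Herm_J$ for $0\le\theta\le1$.
\end{lemma}

\begin{proof}
Since $\sum_{j\ge0}E_j=I$, the same formula without the positive part gives $A+B$. Hence $M-A-B$ has entries
\[
\sum_{j\ge0}(E_j)_{ik}\min\bigl((a_i+b_j)_-,(a_k+b_j)_-\bigr),
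\]
and it is positive semidefinite. If $J\subset(-\infty,0]$ then $M=0$, because $(E_j)_{ik}\ne0$ requires $w_{ij},w_{kj}>0$. Translation and reflection give $A+B\in\Herm_J$. Finally, $\Herm_J$ is convex and contains $A$.
\end{proof}

\begin{theorem}\label{thm:secant}
If $f$ is of convex-concave type, then every admissible configuration satisfies
\begin{equation}\label{eq:secant}
\tr g(A+B)-\tr g(A)\le\mu[b\,\psi(a+b)].
\end{equation}
The inequality is strict if $b_jE_j\ne0$ for some $j$.
\end{theorem}

\begin{proof}
We first prove \eqref{eq:secant} for $g_0(x)=x_+^2/2$. Put $z_{ij}=(a_i+b_j)_+-(a_i)_+$ and $V_{ik}=\sum_j(E_j)_{ik}z_{ij}$. If $a_i\ge a_k$, then $(M-A_+)_{ik}=V_{ik}$. Lemma~\ref{lem:majorant} gives $\tr(A+B)_+^2\le\tr M_+^2\le\tr M^2$. Applying \eqref{eq:kadison} to each row,
\begin{align*}
\tfrac12\tr M^2-\tfrac12\tr A_+^2
&=\sum_i(a_i)_+V_{ii}+\sum_{a_i>a_k}|V_{ik}|^2+\tfrac12\sum_{a_i=a_k}|V_{ik}|^2\\
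&\le\sum_{i,j}w_{ij}\bigl((a_i)_+z_{ij}+z_{ij}^2\bigr)
=\sum_{i,j}w_{ij}z_{ij}(a_i+b_j)_+.
\end{align*}
Since $z_{ij}\le b_j$ whenever $a_i+b_j>0$, this proves \eqref{eq:secant} for $g_0$.

We claim that equality forces $w_{ij}z_{ij}=0$ for all $i,j$. It forces $M\succeq0$, and
\[
\sum_{k:\ a_k<a_i}|V_{ik}|^2=\sum_jw_{ij}z_{ij}^2\qquad\text{for every }i.
\]
Suppose the right side is positive for some $i$, and choose such an $i$ with $a_i$ least. There is $k$ with $a_k<a_i$ and $V_{ik}\ne0$. Hence there is $j$ with $b_j\ne0$ and $w_{kj}>0$. By the choice of $i$ we have $V_{kk}=0$ and $z_{kj}=0$, and the latter gives $a_k\le0$. Thus $M_{kk}=0$ while $M_{ik}\ne0$, contradicting $M\succeq0$.

For general $f$, the integral representation of convex functions gives finite positive measures $\nu_1,\nu_2$ on $J$ such that, on $J$,
\[
\psi(x)=\text{const}+\int(x-t)_+\,d\nu_1(t)-\int(t-x)_+\,d\nu_2(t).
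\]
So $g$ is an affine function plus a positive mixture of translates and reflections of $g_0$. Affine functions give equality in \eqref{eq:secant}, and the inequality follows by integration. If $b_jE_j\ne0$, choose $i$ with $w_{ij}>0$. As $\psi(a_i+b_j)\ne\psi(a_i)$, the claim gives strict inequality on a set of positive $\nu_1$- or $\nu_2$-measure.
\end{proof}

\subsection{Functions of Positive Index}

For a single term the index is a valid constant.

\begin{lemma}\label{lem:single}
Inequality \eqref{eq:scaled} holds with $\theta=\gamma$ for admissible configurations with one term, $B=bE$.
\end{lemma}

\begin{proof}
Coordinates with $E_{ii}=0$ are annihilated by $E$ and may be discarded. By reflection and smoothing, assume that $b\ge0$ and that $g$ is smooth. For $t,s\ge0$ with $t+s\le b$, the matrix $A+tE+s$ lies in $\Herm_J$. Put $\chi(t,s)=\tr E\,\psi(A+tE+s)$. Work in an eigenbasis of $A+tE+s$, with eigenvalues $x_i$. The Daleckii-Krein formula~\cite{Bha97} and \eqref{eq:index} give
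\[
\gamma\,\partial_t\chi=\gamma\sum_{i,k}|E_{ik}|^2\frac{\psi(x_i)-\psi(x_k)}{x_i-x_k}\le\sum_i(E^2)_{ii}\psi'(x_i)\le\partial_s\chi,
\]
where the quotient means $\psi'(x_i)$ if $x_i=x_k$. Hence $\chi(\gamma s,0)\le\chi(0,s)$. Multiply by $\gamma$ and integrate over $s\in[0,b]$.
\end{proof}

In the next four lemmas all $b_j\ge0$, and $g$ denotes a convex function on all of $\real$ of the following kind. Its derivative $\psi$ is a primitive of a bounded, positive, lower semicontinuous function $h$, and for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
|\psi(x)-\psi(y)|\le\kappa\,|x-y|\max\bigl(h(x),h(y)\bigr)\qquad(x,y\in\real).
\end{equation}
Put $G_\sigma=\sum_{j:\,b_j>\sigma}E_j$, so that $0\preceq G_\sigma\preceq I$. For $t\in\real$ let $s_i=(t-a_i)_+$. Let $Z=Z(t)$ be the Hermitian matrix whose entries for $a_i\le a_k$ are
\begin{equation}\label{eq:Z}
Z_{ik}=\sum_j(E_j)_{ik}\bigl(\min(s_i,b_j)-\min(s_k,b_j)\bigr)=\int_{s_k}^{s_i}(G_\sigma)_{ik}\,d\sigma.
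\end{equation}
The remainder to be estimated is
\[
\mathcal R=\sum_{a_i<a_k}\int_\real\frac{|Z_{ik}(t)|^2}{|t-a_i|+|t-a_k|}\,h(t)\,dt.
\]

\begin{lemma}\label{lem:reduction}
For $0<\eps<1$,
\[
\tr g(A+\eps B)-\tr g(A)\le\eps\,\mu[g(a+b)-g(a)]+\frac{\eps^2}{1-\eps}\,\mathcal R.
\]
\end{lemma}

\begin{proof}
Fix $t$. We have $B=U+V+Z$, where
\[
U_{ik}=\sum_j(E_j)_{ik}\min\bigl((b_j-s_i)_+,(b_j-s_k)_+\bigr),\qquad V_{ik}=\sum_j(E_j)_{ik}\min(s_i,s_k,b_j).
\]
Here $U\succeq0$ and $\tr U=\mu[(a+b-t)_+-(a-t)_+]$. With $\Pi_\sigma=\diag(\one[s_i>\sigma])$,
\[
V=\int_0^\infty\Pi_\sigma G_\sigma\Pi_\sigma\,d\sigma\preceq\int_0^\infty\Pi_\sigma\,d\sigma=\diag(s_i).
\]
Let $P$ be the spectral projection of $A+\eps B$ for $(t,\infty)$. Then
\[
\tr(A+\eps B-t)_+-\tr(A-t)_+=\eps\tr PB-\mathcal E,
\]
where
\[
\mathcal E=\sum_{a_i<t}(t-a_i)P_{ii}+\sum_{a_i>t}(a_i-t)(1-P_{ii}).
\]
The bounds above give $\tr PU\le\tr U$ and $\tr PV\le\mathcal E$. Since $\sum_{k\ne i}|P_{ik}|^2=P_{ii}(1-P_{ii})$, we also have
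\[
\mathcal E\ge\sum_{a_i<a_k}\bigl(|t-a_i|+|t-a_k|\bigr)|P_{ik}|^2.
\]
The arithmetic-geometric mean inequality now yields
\[
\eps\tr PZ\le2\eps\sum_{a_i<a_k}|P_{ik}||Z_{ik}|\le(1-\eps)\mathcal E+\frac{\eps^2}{1-\eps}\sum_{a_i<a_k}\frac{|Z_{ik}|^2}{|t-a_i|+|t-a_k|}.
\]
When the three estimates are added, $\mathcal E$ cancels. Integrate the result against $h(t)\,dt$ over $t\ge u=\min_ia_i$. For $x\ge u$, the function $g(x)$ differs from $\int_u^\infty(x-t)_+h(t)\,dt$ by an affine function. That function contributes equally to both sides, because $\tr B=\mu[b]$.
\end{proof}

We compare $\mathcal R$ with the quantities
\begin{align*}
\mathcal S&=\tfrac12\,\mu[g(a+2b)-2g(a+b)+g(a)]=\mu\Bigl[\int_0^{2b}\bigl(\min(s,b)-\tfrac s2\bigr)h(a+s)\,ds\Bigr],\\
\mathcal S_0&=\mu\Bigl[\int_0^bs\,h(a+s)\,ds\Bigr]\le2\mathcal S.
\end{align*}
A pair with $a_i<a_k$ has \emph{level} $l\in\mathbb Z$ if $2^{l-1}<a_k-a_i\le2^l$. Fix a finite range $l_0\le l\le l_1$ containing the levels of all pairs. Sums over $l$ are taken in this range. Put
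\[
\beta_{jl}=\min(b_j,2^{l+1}),\qquad B_l=\sum_j\beta_{jl}E_j,\qquad I_{il}=[a_i-2^l,\ a_i+3\cdot2^l].
\]
We choose points $p_{il}\in I_{il}$ inductively. Let $p_{il_0}$ minimize $h$ on $I_{il_0}$. For $l>l_0$, keep $p_{il}=p_{i,l-1}$ if $h(p_{i,l-1})\le2\min_{I_{il}}h$, and otherwise move to a minimizer of $h$ on $I_{il}$. Then $h(p_{il})\le2\min_{I_{il}}h$ always holds, and every move at least halves the value of $h$.

\begin{lemma}\label{lem:anchor}
If $l_0\le r\le l_1$ and $y\in[a_i,a_i+2^{r+1}]$, then
\[
\sum_{l\ge r}2^{-l}|\psi(y)-\psi(p_{il})|\le40\kappa\,h(y).
\]
\end{lemma}

\begin{proof}
We have $|y-p_{ir}|\le3\cdot2^r$ and $h(p_{ir})\le2h(y)$. So \eqref{eq:kappa} gives
\[
|\psi(y)-\psi(p_{ir})|\le6\kappa\,2^rh(y).
\]
A move at level $l>r$ has length at most $\frac72\cdot2^l$, and so it changes $\psi$ by at most $\frac72\kappa\,2^lh(p_{i,l-1})$. The values $h(p_{i,l-1})$ before these moves add up to at most $2h(p_{ir})\le4h(y)$. Use the triangle inequality along $y,p_{ir},p_{i,r+1},\dots$ and the bound $\sum_{l'\ge l}2^{-l'}\le2^{1-l}$. The sum is then at most $2\kappa(6+\frac72\cdot4)h(y)$.
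\end{proof}

\begin{lemma}\label{lem:telescope}
Let $K^l_{ik}$ be the minimum of $h$ on $[\min(a_i,a_k),\ \max(a_i,a_k)+2^{l+1}]$. Then
\[
\Sigma:=\sum_l\ \sum_{(i,k)\text{ of level }l}K^l_{ik}\,|(B_l)_{ik}|^2\le8\mathcal S_0.
\]
\end{lemma}

\begin{proof}
For each $c\ge0$ the relation $K^l_{ik}>c$ is symmetric and transitive. Its indicator matrix is therefore a direct sum of all-ones blocks and a zero block. Integrating over $c$ shows that $K^l\succeq0$. The matrix $T^l_{ik}=(1-2^{-l}|a_i-a_k|)_+$ is also positive semidefinite. The entries of $T^{l+1}-T^l$ are nonnegative, and they exceed $1/4$ at pairs of level $l$.

Put $Q_l(C)=\sum_{i,k}C_{ik}|(B_l)_{ik}|^2=\tr\bigl((C\circ B_l)B_l\bigr)$. We use the conventions $\beta_{j,l_0-1}=0$, $B_{l_0-1}=0$ and $K^{l_1+1}=0$. Since $0\preceq B_{l-1}\preceq B_l$, we have $Q_{l-1}(C)\le Q_l(C)$ for $C\succeq0$. Counting both orders of each pair,
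\begin{align*}
\tfrac12\Sigma&\le\sum_l\bigl(Q_l(K^l\circ T^{l+1})-Q_l(K^l\circ T^l)\bigr)\\
&\le\sum_l\bigl(Q_l(K^l\circ T^{l+1})-Q_{l-1}(K^l\circ T^l)\bigr)
=\sum_lQ_l\bigl((K^l-K^{l+1})\circ T^{l+1}\bigr).
\end{align*}
For $a_i\le a_k$ we have $K^l_{ik}=\min\bigl(\min_{[a_i,a_k]}h,\ K^l_{kk}\bigr)$, and hence
\[
0\le K^l_{ik}-K^{l+1}_{ik}\le K^l_{kk}-K^{l+1}_{kk}.
\]
Using $T^{l+1}_{ik}\le1$, then \eqref{eq:kadison}, and then summation by parts, we obtain
\[
\tfrac12\Sigma\le2\sum_{k,j}w_{kj}\sum_l(K^l_{kk}-K^{l+1}_{kk})\beta_{jl}^2=2\sum_{k,j}w_{kj}\sum_lK^l_{kk}(\beta_{jl}^2-\beta_{j,l-1}^2).
\]
Finally, $K^l_{kk}\le h(a_k+s)$ for $0\le s\le\beta_{jl}$. So the last inner sum is at most $\int_0^{b_j}2s\,h(a_k+s)\,ds$, and $\frac12\Sigma\le4\mathcal S_0$.
\end{proof}

\begin{lemma}\label{lem:remainder}
$\mathcal R\le1921\,\kappa\,\mathcal S$.
\end{lemma}

\begin{proof}
For a pair with $a_i<a_k$ write $d=a_k-a_i$. Split $\mathcal R=\mathcal R_1+\mathcal R_2$, where $\mathcal R_1$ collects the integrals over $t\ge a_k+d$.

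For such $t$ we have $s_i-s_k=d$, $s_k\ge s_i/2$ and $s_i+s_k\ge3d$. By \eqref{eq:Z} and Cauchy-Schwarz,
\[
\frac{|Z_{ik}|^2}{s_i+s_k}\le\frac13\int_{s_i/2}^{s_i}|(G_\sigma)_{ik}|^2\,d\sigma.
\]
Since $G_\sigma^2\preceq G_\sigma$, the sum of the right side over $k$ is at most $\frac13\sum_jw_{ij}(\min(s_i,b_j)-s_i/2)_+$. Integration gives $\mathcal R_1\le\mathcal S/3$.

Now let $t<a_k+d$, and let $l$ be the level of the pair. The denominator in $\mathcal R$ is at least $d>2^{l-1}$. Also $s_k\le s_i\le2^{l+1}$, so $b_j$ may be replaced by $\beta_{jl}$ in \eqref{eq:Z}. Define, for all indices and all real $t$,
\[
e_{ijl}(t)=\min(s_i,\beta_{jl})-\beta_{jl}\one[t>p_{il}],\qquad X^l_{ik}(t)=\sum_j(E_j)_{ik}\,e_{ijl}(t).
\]
In the range under consideration,
\begin{equation}\label{eq:three}
Z_{ik}=X^l_{ik}-\overline{X^l_{ki}}+(B_l)_{ik}\bigl(\one[t>p_{il}]-\one[t>p_{kl}]\bigr).
\end{equation}

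To bound the first two terms, observe that
\[
e_{ijl}(t)^2\le\int_0^{\beta_{jl}}2\sigma\,\bigl|\one[t>a_i+\sigma]-\one[t>p_{il}]\bigr|\,d\sigma.
\]
Indeed, write $\beta=\beta_{jl}$ and $c=\min(s_i,\beta)$. For $t\le p_{il}$ both sides equal $c^2$, and for $t>p_{il}$ the claim is $(\beta-c)^2\le\beta^2-c^2$. Integrate against $h$ and apply Lemma~\ref{lem:anchor} with $y=a_i+\sigma$:
\begin{align*}
\sum_l2^{-l}\int e_{ijl}^2\,h\,dt
&\le\int_0^{b_j}2\sigma\sum_{l:\ 2^{l+1}\ge\sigma}2^{-l}|\psi(a_i+\sigma)-\psi(p_{il})|\,d\sigma\\
&\le80\kappa\int_0^{b_j}\sigma\,h(a_i+\sigma)\,d\sigma.
\end{align*}
By \eqref{eq:kadison}, it follows that
\begin{equation}\label{eq:side}
\sum_l2^{-l}\sum_{i,k}\int|X^l_{ik}|^2\,h\,dt\le80\kappa\,\mathcal S_0.
\end{equation}

For the third term, note that $[a_i,a_k+2^{l+1}]$ lies in both $I_{il}$ and $I_{kl}$. Hence $h(p_{il})$ and $h(p_{kl})$ are at most $2K^l_{ik}$. Since $|p_{il}-p_{kl}|\le5\cdot2^l$, inequality \eqref{eq:kappa} gives
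\begin{equation}\label{eq:middle}
2^{-l}\int\bigl|\one[t>p_{il}]-\one[t>p_{kl}]\bigr|^2h\,dt=2^{-l}|\psi(p_{il})-\psi(p_{kl})|\le10\kappa K^l_{ik}.
\end{equation}
Apply $|x+y+z|^2\le3(|x|^2+|y|^2+|z|^2)$ to \eqref{eq:three}. Then \eqref{eq:side}, \eqref{eq:middle} and Lemma~\ref{lem:telescope} yield
\[
\mathcal R_2\le2\cdot3\,(80\kappa\mathcal S_0+10\kappa\Sigma)\le960\kappa\,\mathcal S_0\le1920\kappa\,\mathcal S.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:scaled}
Let $f$ be a Legendre function of index $\gamma$, let $g=f^*$, and let $0<\theta\le1$. If $\theta\le2^{-13}\gamma$, then \eqref{eq:scaled} holds for every admissible configuration. If $\theta>\gamma$, it fails for an admissible configuration of $2\times2$ matrices.
\end{theorem}

\begin{proof}
For the first claim put $\kappa=1/\gamma$. By Lemma~\ref{lem:majorant}, only the values of $g$ on $J$ matter. By smoothing, assume that $h=g''$ is continuous and positive on $J$ and satisfies \eqref{eq:index} there. Redefine $h$ to be $\max_Jh$ outside $J$, and extend $g$ from $J$ to $\real$ accordingly. Then $h$ is lower semicontinuous. Condition \eqref{eq:kappa} follows from \eqref{eq:index} if $x,y\in J$, and from $h\le\max_Jh$ otherwise.

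Suppose first that all $b_j\ge0$, and let $\eps=2^{-11}/\kappa$. Then $1921\kappa\eps/(1-\eps)\le1921/2047<1$. Lemmas~\ref{lem:reduction} and~\ref{lem:remainder} give
\[
\tr g(A+\eps B)-\tr g(A)\le\eps\bigl(\mu[g(a+b)-g(a)]+\mathcal S\bigr)=\tfrac\eps2\,\mu[g(a+2b)-g(a)].
\]
Replacing each $b_j$ by $b_j/2$ proves \eqref{eq:scaled} with $\theta=\eps/2$. By reflection, the same holds if all $b_j\le0$. In general write $B=B'+B''$ according to the signs of the $b_j$. By convexity,
\[
\tr g(A+\tfrac\eps4B)\le\tfrac12\tr g(A+\tfrac\eps2B')+\tfrac12\tr g(A+\tfrac\eps2B'').
\]
This proves \eqref{eq:scaled} with $\theta=\eps/4=2^{-13}\gamma$.

For the second claim take $A=x+r\sigma_z$, $E_\pm=(I\pm\sigma_x)/2$ and $b_\pm=\pm s$ with $s$ small. In terms of $\phi(r)=g(x+r)+g(x-r)$, inequality \eqref{eq:scaled} says
\[
\phi\bigl(\sqrt{r^2+\theta^2s^2}\bigr)-\phi(r)\le\tfrac\theta2\bigl(\phi(r+s)-2\phi(r)+\phi(r-s)\bigr).
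\]
Suppose this always holds. Divide by $s^2$ and let $s\to0$. As $\phi'=\omega_x$, we obtain $\theta\omega_x/r\le\omega_x'$ as distributions in $r$. So $r^{-\theta}\omega_x(r)$ is nondecreasing for every $x$, and $\theta\le\gamma$.
\end{proof}

In particular, strong convexity in the sense of~\cite{Ji22} implies $\gamma=1$. By Section~\ref{sec:index}, $g''$ is then convex and $f$ is of convex-concave type.

\section{Iterative Algorithms}

In this section $\dom f^*$ is open, as in~\cite{Ji22}. Write $F_j=F_j^+-F_j^-$ with $F_j^\pm\succeq0$, and put $|F_j|=F_j^++F_j^-$. The default choice is the positive and negative parts, although the convergence proof allows any such decomposition. For $A=\diag(a_i)\in\Herm_\Omega$ define the residual
\begin{equation}\label{eq:residual}
\varrho_j(A,\delta)=\sum_i\bigl((F_j^+)_{ii}\,\psi(a_i+\delta)-(F_j^-)_{ii}\,\psi(a_i-\delta)\bigr)-\alpha_j,
\end{equation}
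omitting terms of weight zero. As a function of $\delta$ it is continuous and strictly increasing on an open interval around $0$, and it is unbounded at any finite end of that interval. Note that $\varrho_j(A_\lambda,0)=\partial_j\Phi(\lambda)$.

\subsection{Approximate Bregman Projection Algorithms}

\begin{framed}
\noindent\textbf{Meta-Algorithm 1:} approximate projection with tolerance $\eta\in[0,1)$.

\smallskip
\noindent\textbf{Require:} $\theta\in(0,1]$ with $\sum_j|F_j|\preceq\theta I$ (parallel version), or with $|F_j|\preceq\theta I$ for all $j$ (sequential version).\\
\textbf{Input:} $Y_0$, $F$, $\alpha$, $\mathcal N$.\\
\textbf{Output:} $\lambda^{(1)}=0,\ \lambda^{(2)},\ \lambda^{(3)},\dots$

\smallskip
\noindent For $t=1,2,\dots$:
\begin{enumerate}
\item Put $A=A_{\lambda^{(t)}}$ and $\rho_j=\varrho_j(A,0)$.
\item Put $v_j=0$ if $j\in\mathcal N$, $\lambda^{(t)}_j=0$ and $\rho_j>0$. Otherwise put $v_j=|\rho_j|$. Let $v=\max_jv_j$.
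\item Select all $j$ (parallel), or one $j$ with $v_j=v$ (sequential).
\item For each selected $j$ with $v_j>\eta v$, move $\delta_j$ from $0$ in the direction of $-\rho_j$. Stop as soon as $|\varrho_j(A,\delta_j)|=\eta v$ or, if $j\in\mathcal N$ and $\rho_j>0$, as soon as $\delta_j=-\lambda^{(t)}_j$. Put $\delta_j=0$ for all other $j$.
\item Put $\lambda^{(t+1)}=\lambda^{(t)}+\delta$.
\end{enumerate}
\end{framed}

For $\eta=0$ and $\mathcal N=\emptyset$, step 4 solves $\varrho_j(A,\delta_j)=0$, and we recover Meta-Algorithms 2 and 3 of~\cite{Ji22}. Clipping the multipliers and relaxing the target are classical devices for row-action methods~\cite{Bre67,CL81}. Without strict feasibility, the step for $\eta=0$ need not exist. An example is $\psi=\exp$, $F_1=I$, $\alpha_1=0$.

We consider three alternative hypotheses.
\begin{itemize}
\item[(a)] $f$ is of convex-concave type and $\theta=1$.
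\item[(b)] $\theta\le2^{-13}\gamma(f)$.
\item[(c)] The sequential version is used and $\theta\le\gamma(f)/2$.
\end{itemize}

\begin{lemma}\label{lem:descent}
Assume (a), (b) or (c). Let $A\in\Herm_\Omega$, and let $\delta\in\real^m$ be such that every $\varrho_j(A,\delta_j)$ is defined. In the sequential version, let $\delta$ have at most one nonzero entry. Then $A+\delta\cdot F\in\Herm_\Omega$ and
\begin{equation}\label{eq:descent}
\tr g(A+\delta\cdot F)-\tr g(A)-\delta\cdot\alpha\le\sum_j\delta_j\,\varrho_j(A,\delta_j),
\end{equation}
with strict inequality if $\delta\ne0$.
\end{lemma}

\begin{proof}
The matrices $F_j^\pm/\theta$ and numbers $\pm\delta_j$, for $\delta_j\ne0$, form an admissible configuration with $\theta B=\delta\cdot F$. The first assertion follows from Lemma~\ref{lem:majorant}. The second reads
\[
\tr g(A+\theta B)-\tr g(A)\le\theta\,\mu[b\,\psi(a+b)].
\]
Under (a) this is Theorem~\ref{thm:secant}. Under (b), Theorem~\ref{thm:scaled} gives \eqref{eq:scaled}. Under (c), we obtain \eqref{eq:scaled} by applying Lemma~\ref{lem:single} with $2\theta\le\gamma$ to each of the two terms of $B$ and averaging, using convexity of $\tr g$. In both cases it remains to note that $g(a+b)-g(a)<b\,\psi(a+b)$ for $b\ne0$.
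\end{proof}

\begin{theorem}\label{thm:conv}
Let $f$ be Legendre with $\dom f^*$ open, and assume (a), (b) or (c). Suppose that either
\begin{enumerate}
\item[(i)] $0<\eta<1$, or
\item[(ii)] $\eta=0$, $\mathcal N=\emptyset$ and the instance is strictly feasible.
\end{enumerate}
Then every step of Meta-Algorithm 1 exists, and
\[
\Phi(\lambda^{(t)})\to\inf_\Gamma\Phi,\qquad D_f(Y^*,Y_{\lambda^{(t)}})\to0,\qquad Y_{\lambda^{(t)}}\to Y^*.
\]
\end{theorem}

For $\mathcal N=\emptyset$ and $X_0\in\lf$, identity \eqref{eq:gap} turns the first limit into $D_f(X_0,Y_{\lambda^{(t)}})\to\inf_\lambda D_f(X_0,Y_\lambda)$. This is the form used in~\cite{Ji22}.

\begin{proof}
By Theorem~\ref{thm:duality}, $\Phi$ is bounded below on $\Gamma$ and only the first limit needs proof. If $v=0$ at some time, the current point satisfies the optimality conditions and the algorithm stays there. So assume $v>0$ throughout.

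In case (ii) fix $X_0\in\lf\cap\Herm_{\Delta_{\rm int}}$. Up to a constant, $\Phi(\lambda)$ equals $\tr g(A_\lambda)-\ip{A_\lambda}{X_0}$. Hence $\mathcal C=\{A_\lambda:\Phi(\lambda)\le0\}$ is compact. It lies in $\Herm_\Omega$ because $\dom g$ is open.

\emph{The steps exist.} Up to and including the stopping point, $\delta_j\varrho_j(A,\delta_j)\le-\eta v|\delta_j|$. The motion must stop before it reaches a finite end of the domain of $\varrho_j$. If it never stopped, Lemma~\ref{lem:descent} would give an infinite coordinate ray in $\Gamma$ along which $\Phi\le\Phi(\lambda^{(t)})-\eta v|\delta_j|$. This contradicts the lower bound on $\Phi$ in case (i), and the compactness of $\mathcal C$ in case (ii). So, inductively, $\lambda^{(t+1)}\in\Gamma$ and
\begin{equation}\label{eq:progress}
\Phi(\lambda^{(t+1)})\le\Phi(\lambda^{(t)})-\eta\,v^{(t)}\|\delta^{(t)}\|_1.
\end{equation}

\emph{Case (i).} We compare the progress with the distance travelled, as in analyses of boosting such as~\cite{ZY05}. Suppose there are $u\in\Gamma$ and $\eps>0$ with $\Phi(\lambda^{(t)})\ge\Phi(u)+\eps$ for all $t$. Put $L_t=\|\lambda^{(t)}-u\|_1$. Convexity and the definition of $v_j$ give
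\[
\eps\le\sum_j\rho_j^{(t)}(\lambda^{(t)}_j-u_j)\le v^{(t)}L_t.
\]
With \eqref{eq:progress}, this shows that $\sum_t\|\delta^{(t)}\|_1/L_t<\infty$. Since $L_{t+1}\le L_t(1+\|\delta^{(t)}\|_1/L_t)$, the sequence $L_t$ is bounded. Hence $v^{(t)}\ge c$ for some $c>0$, and $\sum_t\|\delta^{(t)}\|_1<\infty$. So $\lambda^{(t)}$ converges. Its limit lies in $\Gamma$, because $\Phi$ is closed and $\dom g$ is open. By continuity, each $\rho_j^{(t)}$ converges and
\[
\varrho_j(A_{\lambda^{(t)}},\delta_j^{(t)})-\rho_j^{(t)}\to0.
\]

At time $t$ take a selected $j$ with $v_j=v$. If its motion ends by the first stopping rule, its residual changes by at least $(1-\eta)c$. For large $t$ it therefore ends by the second rule, so that $\rho_j^{(t)}\ge c$ and $\lambda_j^{(t)}>0=\lambda_j^{(t+1)}$. Some $j$ does this infinitely often. For that $j$, the convergent sequence $\rho_j^{(t)}$ is eventually positive. So $\lambda_j^{(t)}$ is eventually nonincreasing, and from then on it can drop to zero only once. This is a contradiction.

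\emph{Case (ii).} Write $A^{(t)}=A_{\lambda^{(t)}}$. By Lemma~\ref{lem:descent}, both $A^{(t)}$ and $A^{(t)}+\delta_j^{(t)}F_j$ lie in $\mathcal C$, so the steps are bounded. Pass to a subsequence along which $A^{(t)}\to A\in\mathcal C$, the eigenbases converge, $\delta^{(t)}\to\delta$, and the selected set is constant. For each $j$,
\[
\delta_j^{(t)}\bigl(\varrho_j(A^{(t)},\delta_j^{(t)})-\varrho_j(A^{(t)},0)\bigr)=-\delta_j^{(t)}\varrho_j(A^{(t)},0).
\]
The right side converges. The left side is a sum of nonnegative terms $w\,b\,(\psi(a+b)-\psi(a))$. If the weight $w$ of a term has a positive limit, then $a+b$ cannot approach an endpoint of $\Omega$, as $|\psi|$ blows up there. Thus $\varrho_j(A,\delta_j)$ is defined. Dropping the other terms and passing to the limit gives $\delta_j\varrho_j(A,\delta_j)\le0$.

The left side of \eqref{eq:descent} at $(A,\delta)$ is the limit of $\Phi(\lambda^{(t+1)})-\Phi(\lambda^{(t)})$, which is zero. By strictness, $\delta=0$. Continuity now gives $\varrho_j(A,0)=0$ for the selected $j$. A largest violation is always selected, so this holds for every $j$. Hence $A=A_\lambda$ for a minimizer $\lambda$ of $\Phi$, and the monotone sequence $\Phi(\lambda^{(t)})$ tends to the minimum.
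\end{proof}

\subsection{Cycles}

\begin{theorem}\label{thm:cycle}
Let $2\gamma(f)<\theta\le1$. There is a strictly feasible instance with $2\times2$ matrices, one equality constraint and $|F_1|=\theta I$, on which Meta-Algorithm 1 with $\eta=0$ alternates forever between two non-optimal points.
\end{theorem}

\begin{proof}
Choose $x$ such that $r^{-\theta/2}\omega(r)$ is not nondecreasing, where $\omega=\omega_x$. On the convex set of $(r,s)$ with $0<s<r$ and $x\pm(r+s)\in\Omega$, consider the continuous function
\[
H(r,s)=\ln\frac{\omega(r+s)}{\omega(r-s)}-\ln\frac{2r+\theta s}{2r-\theta s}.
\]
It tends to $+\infty$ when $r-s\to0$ with $r+s$ fixed. Suppose it has no zero. Then it is positive, and so
\[
\ln\omega(r+s)-\ln\omega(r-s)\ge\frac\theta2\cdot\frac{2s}r.
\]
Summing over finer and finer partitions of an interval $[r_1,r_2]$ gives $\omega(r_2)/\omega(r_1)\ge(r_2/r_1)^{\theta/2}$, contrary to the choice of $x$. So $H(r,s)=0$ for some $(r,s)$.

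Put $c=\theta s/2$ and
\[
A_\pm=x+\sqrt{r^2-c^2}\,\sigma_z\pm c\,\sigma_x,\qquad Y_0=\psi(A_+),\qquad F_1=\theta\sigma_x,\qquad\alpha_1=0.
\]
The matrix $\psi(x)I$ is strictly feasible. The eigenvalues of $A_+$ are $x\pm r$. On the corresponding eigenvectors $F_1^+$ has weights $\frac\theta2(1\pm c/r)$, and $F_1^-$ has weights $\frac\theta2(1\mp c/r)$. Hence, for $|\delta|\le s$,
\[
\varrho_1(A_+,\delta)=\frac\theta{2r}\bigl((r+c)\,\omega(r+\delta)-(r-c)\,\omega(r-\delta)\bigr).
\]
This vanishes at $\delta=-s$, because $H(r,s)=0$. The algorithm thus moves to $A_+-sF_1=A_-$. Since $\varrho_1(A_-,\delta)=-\varrho_1(A_+,-\delta)$, the next step returns to $A_+$. Neither point is optimal, as $\varrho_1(A_\pm,0)=\pm\theta c\,\omega(r)/r\ne0$.
\end{proof}

With one constraint the parallel and sequential versions coincide. Theorems~\ref{thm:conv} and~\ref{thm:cycle} therefore combine as follows.

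\begin{corollary}\label{cor:criterion}
Let $f$ be Legendre with $\dom f^*$ open. Let $\theta_{\rm par}$ and $\theta_{\rm seq}$ be the suprema of those $\theta\in(0,1]$ for which Ji's parallel and sequential algorithms converge on all strictly feasible instances with normalization $\theta$, where $\sup\emptyset=0$. Then
\[
2^{-13}\gamma(f)\le\theta_{\rm par}\le2\gamma(f),\qquad\tfrac12\gamma(f)\le\theta_{\rm seq}\le2\gamma(f).
\]
In particular, such a normalization exists if and only if $\gamma(f)>0$.
\end{corollary}

\section{Special Cases}

\subsection{Examples of the Index}

Table~\ref{tab:examples} lists some examples. Strong convexity fails in every row with $\gamma<1$.

\begin{table}[htb]
\centering
\begin{tabular}{lcl}
\toprule
$f$ & $\gamma(f)$ & Behavior of Ji's algorithms\\
\midrule
$x\ln x-x$, \ $-\ln x$, \ $x^2/2$ & $1$ & converge for $\theta=1$\\
$|x|^p/p$, \ $1<p\le3/2$ & $1$ & converge for $\theta=1$\\
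$|x|^p/p$, \ $3/2<p<2$ & in $[1/2,1)$ & converge for $\theta=1$\\
$\int_0^x\ln(e^u-1)\,du$ & $1/2$ & converge for $\theta=1$\\
$|x|^p/p$, \ $p>2$ & $1/(p-1)$ & threshold of order $1/(p-1)$\\
Fermi-Dirac, Hellinger & $0$ & can cycle for every $\theta$\\
\bottomrule
\end{tabular}
\caption{The index, and convergence on strictly feasible instances.}\label{tab:examples}
\end{table}

In the first two rows $g''$ is convex. In the next two it is quasiconvex but not convex. Quasiconvexity bounds the quotient in \eqref{eq:index} by $\max(g''(x),g''(y))$, so $\gamma\ge1/2$. In the fourth row $\psi(y)=\ln(1+e^y)$, and letting $x\to-\infty$ and $y/|x|\to\infty$ in \eqref{eq:index} gives $\gamma\le1/2$. For this function $\theta_{\rm par}=\theta_{\rm seq}=2\gamma$, so the upper bounds in Corollary~\ref{cor:criterion} are attained.

For $p>2$ we have $\psi(y)=\operatorname{sgn}(y)|y|^\beta$ with $\beta=1/(p-1)$. The function $\omega_0(r)=2r^\beta$ shows that $\gamma\le\beta$. As $\psi$ is absolutely continuous, the converse follows from
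\[
\frac{\psi(y)-\psi(x)}{y-x}\le\frac{|x|^{\beta-1}+|y|^{\beta-1}}2\qquad(x\ne y,\ 0<|x|\le|y|).
\]
For equal signs the left side is at most $|y|^{\beta-1}$, by concavity. For opposite signs it is an average of $|x|^{\beta-1}$ and $|y|^{\beta-1}$ that puts at least half its weight on the smaller value. In particular, the original normalization $\theta=1$ fails for every $p>3$.

If $\Delta$ is bounded, then $\Omega=\real$ and $\omega_x$ is bounded, so $\gamma=0$. This covers the Fermi-Dirac entropy $x\ln x+(1-x)\ln(1-x)$ and the Hellinger function $-\sqrt{1-x^2}$.

\subsection{Matrix Logistic Regression}

For the Fermi-Dirac entropy, $g(y)=\ln(1+e^y)$, and no normalization makes the update \eqref{eq:residual} converge on all instances. The exponential update that Collins, Schapire and Singer~\cite{CSS02} use for the logistic loss does carry over to matrices.

\begin{theorem}
Let $f$ be the Fermi-Dirac entropy and $\theta=1$. In Meta-Algorithm 1 replace $\varrho_j$ by
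\[
\tilde\varrho_j(A,\delta)=\ip{F_j^+}{\psi(A)}\,e^{\delta}-\ip{F_j^-}{\psi(A)}\,e^{-\delta}-\alpha_j.
\]
Then the conclusions of Theorem~\ref{thm:conv} hold in both cases (i) and (ii).
\end{theorem}

\begin{proof}
Let $Y=\psi(A)$, and let $D$ be the divergence of $x\ln x-x$. For $0\preceq X\preceq I$ we have $D_f(X,Y)=D(X,Y)+D(I-X,I-Y)\ge D(X,Y)$. Taking conjugates in $X$ gives
\[
\tr g(A+B)-\tr g(A)\le\tr\exp(\ln Y+B)-\tr Y
\]
for every Hermitian $B$. Apply Lemma~\ref{lem:descent} for the exponential function to the right side. This proves \eqref{eq:descent}, with its strictness, for $\tilde\varrho_j$. The function $\tilde\varrho_j$ is defined everywhere, is jointly continuous and strictly increasing in $\delta$, and satisfies $\tilde\varrho_j(A_\lambda,0)=\partial_j\Phi(\lambda)$. The proof of Theorem~\ref{thm:conv} therefore applies, and the passage to the limit in case (ii) is immediate.
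\end{proof}

With $Y_0=I/2$, $\alpha=0$, $\mathcal N=\emptyset$ and any $\eta\in(0,1)$, this algorithm drives the matrix logistic loss $\tr\ln(I+e^{\lambda\cdot F})$ to its infimum. Each step solves a quadratic equation in $e^{\delta_j}$.

\section{Summary}

A single scalar index determines, up to absolute constants, both the best constant in the trace inequality \eqref{eq:intro} and the normalizations under which approximate matrix Bregman projections converge. For functions of convex-concave type no rescaling is needed, even where strong convexity fails. The corrected duality theorem and a positive tolerance extend convergence to inequality constraints and boundary solutions.

Several questions remain open. We have not optimized the constant $2^{-13}$, and we do not know the exact threshold in general. The first undecided case is $f(x)=|x|^p/p$ with $2<p\le3$ and $\theta=1$. We also do not know whether the tolerance can be removed without strict feasibility, assuming that all steps exist. Finally, our convergence theorem gives no rate.

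\begin{thebibliography}{99}\small

\bibitem{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Bha07} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{Bre67} L.~M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. \emph{USSR Comput. Math. Math. Phys.} 7, 1967.

\bibitem{CL81} Y.~Censor and A.~Lent. An iterative row-action method for interval convex programming. \emph{J. Optim. Theory Appl.} 34, 1981.

\bibitem{CSS02} M.~Collins, R.~E. Schapire and Y.~Singer. Logistic regression, AdaBoost and Bregman distances. \emph{Machine Learning} 48, 2002.

\bibitem{Cwi77} M.~Cwikel. Weak type estimates for singular values and the number of bound states of Schr\"odinger operators. \emph{Ann. of Math.} 106, 1977.

\bibitem{DR72} J.~N. Darroch and D.~Ratcliff. Generalized iterative scaling for log-linear models. \emph{Ann. Math. Statist.} 43, 1972.

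\bibitem{DDL02} S.~Della Pietra, V.~Della Pietra and J.~Lafferty. Duality and auxiliary functions for Bregman distances. Technical report, Carnegie Mellon University, 2002.

\bibitem{DT07} I.~S. Dhillon and J.~A. Tropp. Matrix nearness problems with Bregman divergences. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.

\bibitem{FLLS13} R.~L. Frank, M.~Lewin, E.~H. Lieb and R.~Seiringer. A positive density analogue of the Lieb-Thirring inequality. arXiv:1108.4246.

\bibitem{GJW24} M.~Gao, Z.~Ji and F.~Wei. Quantum maximum entropy inference and Hamiltonian learning. arXiv:2407.11473.

\bibitem{Hei26} O.~Hein\"avaara. Convolution comparison measures. arXiv:2602.10373.

\bibitem{Ji22} Z.~Ji. Classical and quantum iterative optimization algorithms based on matrix Legendre-Bregman projections. arXiv:2209.14185.

\bibitem{KM26} R.~Kumar and R.~Meka. A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774.

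\bibitem{Lew96} A.~S. Lewis. Convex analysis on the Hermitian matrices. \emph{SIAM J. Optim.} 6, 1996.

\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Wei14} S.~Weis. Information topologies on non-commutative state spaces. arXiv:1003.5671.

\bibitem{WK12} S.~Weis and A.~Knauf. Entropy distance: new quantum phenomena. arXiv:1007.5464.

\bibitem{ZY05} T.~Zhang and B.~Yu. Boosting with early stopping: convergence and consistency. \emph{Ann. Statist.} 33, 2005.

\end{thebibliography}

\end{document}
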